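\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\BW}{\mathcal{B}(\mathcal{W})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\fat}{\operatorname{fat}}
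\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}

\title{Reproducing kernel Hilbert $C^*$-modules\\ and learning in the operator order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reproducing kernel Hilbert $C^*$-modules (RKHMs) extend kernel methods to outputs in a $C^*$-algebra. The loss then takes values in the algebra, and since its order is partial, a family of models usually has no best member. We show that a learner can nevertheless compete, in this order, with all the members at once. For $N$ kernels with $d\times d$ matrix values and outputs in an arbitrary unital $C^*$-algebra containing these matrices, $O(\log(Nd))$ samples suffice for any fixed accuracy. Neither the bound nor the learner depends on the algebra. As a consequence, a class of real functions is online learnable with coefficients in every unital $C^*$-algebra if and only if it is online learnable in the classical sense. The proof uses recovery maps from quantum information theory. For unrestricted operator-valued kernels, we show that the cost is exponentially larger: the minimax regret over $T\ge N$ rounds is of order $\sqrt{NT}$, and gradient descent in an RKHM attains it.
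\end{abstract}

\section{Introduction}
Kernel methods reduce nonlinear learning problems to linear ones in a reproducing kernel Hilbert space (RKHS). Their theory rests on two facts. A ball of one RKHS can be learned at a rate independent of its dimension, and choosing among $N$ kernels or models costs only a factor $\log N$ in the number of samples \citep{cbl06,cortes10}. The second fact underlies model selection, sparse regression, and every argument by covering numbers.

\citet{hashimoto21} developed kernel methods in a reproducing kernel Hilbert $C^*$-module (RKHM), whose functions and inner products take values in a $C^*$-algebra $\A$. They were motivated by functional data and quantum mechanics, where $\A$ is often infinite dimensional. A distinctive feature of their framework is that objective functions are $\A$-valued and are minimized in the order of $\A$. They proved a representer theorem for such objectives and left $\A$-valued supervised learning as a future problem. Later work treats the square loss and bounds the trace or the norm of the risk for matrix algebras, with a polynomial dependence on the matrix size \citep{hashimoto23a,hashimoto23b}. Reducing the dependence on the output dimension is one of the stated aims of the subject \citep{hashimoto24}.

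In this paper, we determine what becomes of the second fact in the order of $\A$. The difficulty is that there is nothing to select. Two $\A$-valued losses are usually incomparable, and in $\BW$ incomparable self-adjoint operators do not even have an infimum \citep{kadison51}. We therefore ask for a single predictor whose loss is almost below the losses of all candidates. We obtain three results.

First, the logarithmic cost survives for arbitrary outputs. Let $k_1,\ldots,k_N$ be normalized kernels with values in a unital copy of the $d\times d$ matrices in $\A$. We construct predictions $\hat y_t$, depending only on the current input $x_t$ and the past, such that
\begin{equation}\label{eq:intro}
\sum_{t=1}^T|\hat y_t-y_t|^2\le_{\A}\sum_{t=1}^T|f(x_t)-y_t|^2+13\,T^{3/4}\log^{1/4}\!\big(dN(T+2)\big)\,1_{\A}
\end{equation}
for every sequence of contractions $y_t\in\A$ and every $f$ in the convex hull of the unit balls of the $N$ RKHMs (Theorem~\ref{thm:main}). For scalar kernels, $d=1$ and $\A$ is any unital $C^*$-algebra. The predictions are noncommutative polynomials in the past labels, and the same polynomials work for all $\A$. No method that is linear in the labels, such as kernel ridge regression, satisfies~\eqref{eq:intro}.

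Second, online learnability does not depend on the algebra. A class of real functions can be learned with coefficients in every unital $C^*$-algebra if and only if its sequential fat-shattering dimensions are finite (Theorem~\ref{thm:learnable}).

Third, noncommutativity of the kernels, unlike that of the labels, has an exponential cost. For general $\BW$-valued kernels and $2\le N\le T$, the optimal remainder in~\eqref{eq:intro} lies between $\sqrt{NT}/128$ and $3\sqrt{NT}$. Gradient descent in an RKHM is thus minimax optimal among all algorithms, up to a constant (Proposition~\ref{prop:gd} and Theorem~\ref{thm:lower}).

We do not know whether the exponent $3/4$ in~\eqref{eq:intro} can be lowered to $1/2$. The polynomials are obtained from a minimax theorem, and we make no claim about their computational cost.

Section~\ref{sec:bg} collects the background, and Section~\ref{sec:problem} formulates the learning problem. We prove~\eqref{eq:intro} in Section~\ref{sec:main} and treat general kernels in Section~\ref{sec:general}. Section~\ref{sec:app} contains applications to statistical learning and to learnability. We relate the results to earlier work in Section~\ref{sec:existing} and conclude in Section~\ref{sec:concl}.

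\paragraph{Notations}
All $C^*$-algebras are unital and nonzero, and subalgebras share the unit unless stated otherwise. For $c\in\A$, we write $|c|^2=c^*c$ and $\re c=(c+c^*)/2$. We usually write $\le$ for $\le_{\A}$ and identify a scalar with a multiple of $1_{\A}$. Table~\ref{tab} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Main symbols}\label{tab}
\smallskip
\begin{tabular}{|c|l|}
\hline
$\A_1$ & The closed unit ball of $\A$\\
$\BW$ & The bounded operators on an infinite dimensional Hilbert space $\mathcal{W}$\\
$M_d$, $\tau$ & The complex $d\times d$ matrices and the normalized trace\\
$k_j$, $\phi_j$, $\M_j$ & The $j$-th kernel, its feature map, and its RKHM over $\A$\\
$N$, $T$, $n$ & The numbers of kernels, rounds, and independent samples\\
$\hat y_t$, $z_t$ & The prediction and the residual $y_t-\hat y_t$ in round $t$\\
$S$, $I$ & Relative entropy and the information functional of Definition~\ref{def:info}\\
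\hline
\end{tabular}
\end{table}

\section{Background}\label{sec:bg}
We recall completely positive maps in Subsection~\ref{sub:cp}, RKHMs in Subsection~\ref{sub:rkhm}, and recovery maps in Subsection~\ref{sub:entropy}.

\subsection{Completely positive map}\label{sub:cp}
A unital completely positive (ucp) map $\Lambda$ between $C^*$-algebras is contractive and satisfies the Schwarz inequality $|\Lambda c|^2\le\Lambda(|c|^2)$. If $\Lambda$ fixes a $C^*$-subalgebra pointwise, then it is a bimodule map over that subalgebra \citep[Chapter 3]{paulsen02}. We also write $\Lambda$ for the ucp maps $\id_{M_m}\otimes\Lambda$. If $M_d\subseteq\A$, then $\A=M_d\otimes\C$, where $\C$ is the relative commutant of $M_d$ in $\A$.

For a column $c\in\A^m$, we put
\[
H(c)=\begin{pmatrix}0&c^*\\ c&0\end{pmatrix}\in M_{m+1}\otimes\A .
\]
We have $\|H(c)\|=\|c\|$. Since $H(c)$ is unitarily equivalent to $-H(c)$, the inequality $H(c)\le\Gamma$ for a real number $\Gamma$ is equivalent to $\|c\|\le\Gamma$.

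\subsection{RKHM and kernel mean embedding}\label{sub:rkhm}
We follow \citet{hashimoto21}. Let $\X$ be a set of inputs.

\begin{defin}[Kernel and RKHM]
An $\A$-valued \emph{kernel} is a map $k:\X\times\X\to\A$ all of whose Gram matrices $[k(x_s,x_t)]_{s,t}$ are positive. It is \emph{normalized} if $\|k(x,x)\|\le1$ for all $x$. Put $\phi(x)=k(\cdot,x)$. The \emph{RKHM} of $k$ is the completion of the right $\A$-module spanned by the $\phi(x)$, with respect to the inner product $\langle\phi(x)c,\phi(x')c'\rangle=c^*k(x,x')c'$ and the norm $\|f\|=\|\langle f,f\rangle\|^{1/2}$.
\end{defin}

Elements of the RKHM are $\A$-valued functions through $f(x)=\langle\phi(x),f\rangle$. We write $|f|^2=\langle f,f\rangle$ and recall that $\|\langle f,f'\rangle\|\le\|f\|\|f'\|$. The kernel mean embedding (KME) of the $\A$-valued measure $\sum_t\delta_{x_t}c_t$ is $\sum_t\phi(x_t)c_t$.

\subsection{Relative entropy and recovery map}\label{sub:entropy}
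We denote by $S(\psi\Vert\sigma)\in[0,\infty]$ Araki's relative entropy of two states on a $C^*$-algebra. We use the following properties \citep[Chapter 5]{ohya93}.
\begin{enumerate}
\item $S$ is jointly convex and jointly weak$^*$ lower semicontinuous.
\item $S$ does not increase when both states are composed with a ucp map.
\item If $\psi\le\lambda\sigma$, then $S(\psi\Vert\sigma)\le\log\lambda$.
\item If both states are normal in a representation $\pi$, then $S$ is unchanged when they are regarded as normal states on the von Neumann algebra generated by the image of $\pi$.
\end{enumerate}
The only deep result we use is the following theorem of \citet[Theorem 2]{faulkner22}. It extends results of \citet{fawzi15} and \citet{junge18} to general von Neumann algebras.

\begin{prop}[Universal recovery map]\label{prop:recovery}
Let $\N_0\subseteq\N$ be von Neumann algebras and let $\sigma$ be a faithful normal state on $\N$. There is a normal ucp map $\Xi:\N\to\N_0$ such that every normal state $\psi$ with $S(\psi\Vert\sigma)<\infty$ satisfies
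\[
\|\psi-\psi\circ\Xi\|\le2\sqrt{1-e^{-\delta}}\le2\sqrt{\delta},\qquad
\delta=S(\psi\Vert\sigma)-S(\psi|_{\N_0}\Vert\sigma|_{\N_0}).
\]
\end{prop}

\section{Supervised learning in the order of a $C^*$-algebra}\label{sec:problem}
We work in the online setting, which needs no probabilistic assumption. Statistical bounds are deduced in Subsection~\ref{sub:stat}.

\begin{defin}[Forecaster and regret]\label{def:regret}
In each round $t=1,\ldots,T$, a \emph{forecaster} receives $x_t\in\X$, outputs $\hat y_t\in\A$, and then receives $y_t\in\A_1$. It has \emph{regret at most} $R\in\mathbb{R}$ against a class $\G$ of $\A$-valued functions if
\begin{equation}\label{eq:regret}
\sum_{t=1}^T|\hat y_t-y_t|^2\le_{\A}\sum_{t=1}^T|f(x_t)-y_t|^2+R\,1_{\A}
\end{equation}
for all sequences $(x_t,y_t)$ and all $f\in\G$. The class is \emph{learnable} if there are forecasters with $R=o(T)$.
\end{defin}

For kernels $k_1,\ldots,k_N$ and $f\in\M_1+\cdots+\M_N$, we put
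\[
\|f\|_1=\inf\Big\{\sum_{j=1}^N\|f_j\|_{\M_j}\ \Big|\ f=\sum_{j=1}^Nf_j,\ f_j\in\M_j\Big\},\qquad
\G_N=\{f\mid\|f\|_1\le1\}.
\]

Inequality~\eqref{eq:regret} says that in every state of $\A$, the forecaster does almost as well as the model that is best for that state. If $\A=L^\infty(\Omega)$, the best model varies with the point of $\Omega$, and one can run a scalar algorithm at each point. If $\A=\BW$, the best model varies with the vector $\xi\in\mathcal{W}$. One cannot run a separate algorithm for each $\xi$, because $\hat y_t\xi$ must be linear in $\xi$. Methods that are linear in the labels meet this constraint automatically, but they are too weak.

\begin{exam}[Failure of linear methods]\label{ex:linear}
Let $N=T$ be a power of two and let $x_t=t$. Let $f_1,\ldots,f_N$ be the rows of a Hadamard matrix, and put $k_j(s,t)=f_j(s)f_j(t)$. Suppose $\hat y_t=\sum_{s<t}c_{t,s}y_s$, where $c_{t,s}\in\A$ does not depend on the labels. Take $y_t=f_j(t)$ and average over $j$. Since the columns are orthogonal, the average of $|\hat y_t-y_t|^2$ is $1+\sum_{s<t}|c_{t,s}|^2$. Hence the regret against $\G_N$ is at least $T$.
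\end{exam}

The restriction to the square loss is forced, as the next proposition shows. Its proof is in Appendix~\ref{ap:loss}.

\begin{prop}[Rigidity of the square loss]\label{prop:loss}
Let $\ell:\mathbb{R}\to\mathbb{R}$ be even, strictly convex and $C^1$, with $\ell(0)=0$. Let $\A=M_2$, and replace $|\cdot|^2$ by $\ell(|\cdot|)$ in Definition~\ref{def:regret}. If the class of constant functions with values in $\A_1$ is learnable, then $\ell(s)=\ell(1)s^2$ for $s\in[0,1]$.
\end{prop}

\section{Learning independent of the output algebra}\label{sec:main}
We state the main theorem in Subsection~\ref{sub:statement} and reduce it to a statement about KMEs. We prepare two lemmas in Subsection~\ref{sub:lemmas} and construct the forecaster in Subsection~\ref{sub:construction}.

\begin{assum}\label{assum}
The kernels $k_1,\ldots,k_N$ are normalized and take values in $M_d$, and $\A$ is any $C^*$-algebra containing a unital copy of $M_d$. The RKHMs $\M_j$ are taken over $\A$. We put $D=d\,(1+N(T+1))$.
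\end{assum}

\subsection{Regret bound and kernel mean embedding of the residuals}\label{sub:statement}
We call a forecaster \emph{polynomial} if $\hat y_t=b_t(y_1,\ldots,y_{t-1})$, where $b_t$ is a finite sum of products of elements of $M_d$, the past labels, and their adjoints. The expression $b_t$ may depend on the kernels and on $x_1,\ldots,x_t$, but not on $\A$ or on the labels.

\begin{thm}[Regret bound for every $C^*$-algebra]\label{thm:main}
Under Assumption~\ref{assum}, for each $\epsilon\in(0,1]$ there is a polynomial forecaster with $\hat y_t\in\A_1$ such that, for all sequences and all $f\in\M_1+\cdots+\M_N$,
\begin{equation}\label{eq:oracle}
(1-\epsilon)\sum_{t=1}^T|\hat y_t-y_t|^2\le_{\A}\sum_{t=1}^T|f(x_t)-y_t|^2+(3+6\|f\|_1)\frac{\sqrt{T\log D}}{\epsilon}.
\end{equation}
For $\epsilon=\min\{1,(T^{-1}\log D)^{1/4}\}$, it satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T|\hat y_t-y_t|^2\le_{\A}\sum_{t=1}^T|f(x_t)-y_t|^2+(7+6\|f\|_1)\,T^{3/4}(\log D)^{1/4}.
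\end{equation}
\end{thm}

We deduce this from the next theorem. Its first inequality says that the observed measure $\sum_t\delta_{x_t}y_t$ and the predicted measure $\sum_t\delta_{x_t}\hat y_t$ have close KMEs in all $N$ RKHMs. The second says that the predictions have almost no negative correlation with the residuals.

\begin{thm}[KME of the residuals]\label{thm:kme}
Under Assumption~\ref{assum}, let $\epsilon\in(0,1]$ and $\Gamma=3\sqrt{T\log D}/\epsilon$. There is a polynomial forecaster with $\hat y_t\in\A_1$ whose residuals $z_t=y_t-\hat y_t$ always satisfy
\begin{align}
\Big\|\sum_{t=1}^T\phi_j(x_t)z_t\Big\|_{\M_j}&\le\Gamma\qquad(j=1,\ldots,N),\label{eq:kme}\\
-2\re\sum_{t=1}^T\hat y_t^*z_t&\le_{\A}\epsilon\sum_{t=1}^T|z_t|^2+\Gamma.\label{eq:self}
\end{align}
The expression $b_t$ is chosen from a countable list as a Borel function of the Gram matrices of $x_1,\ldots,x_t$.
\end{thm}

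\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expanding $y_t-f(x_t)=z_t+(\hat y_t-f(x_t))$ and dropping $|\hat y_t-f(x_t)|^2$, we get
\begin{equation}\label{eq:expand}
|z_t|^2-|y_t-f(x_t)|^2\le-2\re(\hat y_t^*z_t)+2\re(f(x_t)^*z_t).
\end{equation}
If $f=\sum_jf_j$, the reproducing property gives
\[
\sum_tf(x_t)^*z_t=\sum_j\Big\langle f_j,\sum_t\phi_j(x_t)z_t\Big\rangle .
\]
By~\eqref{eq:kme}, this element has norm at most $\|f\|_1\Gamma$. Summing~\eqref{eq:expand} and using~\eqref{eq:self} proves~\eqref{eq:oracle}. We also have $\sum_t|z_t|^2\le4T$. For $T\ge\log D$, this bound and~\eqref{eq:oracle} give~\eqref{eq:main}. For $T<\log D$, it gives~\eqref{eq:main} directly.
\end{proof}

\begin{rem}
Let $\A=\mathbb{C}$, $x_t=t$ and $k(s,t)=\delta_{s,t}$. Choosing $y_t=\pm1$ with $|z_t|\ge1$ makes the left-hand side of~\eqref{eq:kme} at least $\sqrt T$. Thus~\eqref{eq:kme} with $\epsilon=1$ is optimal up to the logarithm. Comparing with $f(t)=y_t/\sqrt T$ shows that the regret is also at least $\sqrt T$.
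\end{rem}

\subsection{Recovery with matrix coefficients}\label{sub:lemmas}
We first combine~\eqref{eq:kme} and~\eqref{eq:self} into one operator inequality. Each $k_j$ factors as $k_j(x,x')=K_j(x)^*K_j(x')$, where $K_j(x)$ maps $\mathbb{C}^d$ into a Hilbert space. Apply the Gram--Schmidt procedure to the $dT$ columns of $K_j(x_1),\ldots,K_j(x_T)$ in this order, inserting a zero vector whenever a column depends on the earlier ones. The resulting coordinates form matrices $r_{j,t}\in\mathbb{C}^{dT\times d}$ with
\begin{equation}\label{eq:gram}
r_{j,s}^*r_{j,t}=k_j(x_s,x_t),\qquad\|r_{j,t}\|\le1 .
\end{equation}
The matrix $r_{j,t}$ is a Borel function of the Gram matrix of $x_1,\ldots,x_t$, so it is known before the $t$-th prediction. We regard it as a column of $T$ elements of $M_d$.

For a $C^*$-algebra $\C$ and $b,y\in M_d\otimes\C$, define the self-adjoint block diagonal element
\begin{equation}\label{eq:payoff}
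g_t(b,y)=\Big(-2\re\big(b^*(y-b)\big)-\epsilon|y-b|^2\Big)\oplus\bigoplus_{j=1}^NH\big(r_{j,t}(y-b)\big)\ \in M_D\otimes\C .
\end{equation}
By~\eqref{eq:gram}, we have $|\sum_tr_{j,t}z_t|^2=|\sum_t\phi_j(x_t)z_t|^2$. Hence~\eqref{eq:kme} and~\eqref{eq:self} together are equivalent to
\begin{equation}\label{eq:goal}
\sum_{t=1}^Tg_t(\hat y_t,y_t)\le\Gamma .
\end{equation}
The first block of $g_t(b,y)$ is $(2-\epsilon)|b|^2$ plus a real affine function of $b$, and the other blocks are real affine. Therefore $b\mapsto\psi(g_t(b,y))$ is convex for every state $\psi$.

To test~\eqref{eq:goal} in a state, we measure how much the factor $\C$ knows about the factor $M_D$.

\begin{defin}[Information functional]\label{def:info}
For a state $\psi$ on $M_D\otimes\C$, let $\psi_{\C}$ be its restriction to $\C$. We put $I(\psi)=S(\psi\Vert\tau\otimes\psi_{\C})$.
\end{defin}

The functional $I$ is convex and weak$^*$ lower semicontinuous. The state $\tau\otimes\psi_{\C}$ is the average of $\psi(u^*\cdot u)$ over the $D^2$ Weyl unitaries $u\in M_D$, one of which is the identity. Thus
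\begin{equation}\label{eq:range}
\psi\le D^2\,\tau\otimes\psi_{\C},\qquad0\le I(\psi)\le2\log D,
\end{equation}
however large $\C$ is. As $\C$ grows with the observed labels, $I$ can therefore increase substantially in only a few rounds. The next two lemmas turn a small increase of $I$ into a good prediction.

\begin{lem}[Recovery fixing the matrix factor]\label{lem:recovery}
Let $\N_0\subseteq\N$ be von Neumann algebras. Let $\psi$ be a normal state on $M_D\otimes\N$ whose restriction $\omega$ to $\N$ is faithful, and put $\delta=I(\psi)-I(\psi|_{M_D\otimes\N_0})\ge0$. There is a ucp map $\Lambda:\N\to\N_0$ such that
\[
|\psi(v-\Lambda v)|\le2\sqrt\delta\,\|v\|\qquad(v\in M_D\otimes\N).
\]
\end{lem}

\begin{proof}
Apply Proposition~\ref{prop:recovery} to $M_D\otimes\N_0\subseteq M_D\otimes\N$ and the faithful state $\tau\otimes\omega$. The resulting map $\Xi$ satisfies $\|\psi-\psi\circ\Xi\|\le2\sqrt\delta$. It remains to show that $\Xi$ has the form $\id\otimes\Lambda$.

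Let $\Pi=\id\otimes\omega$, which is a faithful conditional expectation onto $M_D$, and let $\varphi$ be a state on $M_D$. Monotonicity under $\Pi$ and under restriction to $M_D$ shows that $S(\varphi\otimes\omega\Vert\tau\otimes\omega)$ equals $S(\varphi\Vert\tau)<\infty$ on both algebras. Proposition~\ref{prop:recovery} then gives $(\varphi\otimes\omega)\circ\Xi=\varphi\otimes\omega$. Since $\varphi$ is arbitrary, $\Pi\circ\Xi=\Pi$. For a unitary $u\in M_D$, it follows that
\[
\Pi(|\Xi u-u|^2)=\Pi(|\Xi u|^2)-1\le0,
\]
so $\Xi u=u$. Thus $\Xi$ fixes $M_D$ and is an $M_D$-bimodule map. In particular, it sends $1\otimes\N$ into the relative commutant $1\otimes\N_0$ of $M_D$. Let $\Lambda$ be this restriction. The bimodule property gives $\Xi=\id\otimes\Lambda$.
\end{proof}

If $\Lambda$ were a conditional expectation, we would predict $\Lambda y$. In general it is not, and the quadratic block of $g_t$ leads us to use all its iterates.

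\begin{lem}[Discounted iteration]\label{lem:iteration}
Let $\N_0\subseteq\N$ be $C^*$-algebras and let $\Lambda:\N\to\N_0$ be ucp. For every contraction $y\in M_d\otimes\N$, there are a contraction $b\in M_d\otimes\N_0$ and a self-adjoint $v\in M_D\otimes\N$ such that
\[
g_t(b,y)\le v-\Lambda v,\qquad\|v\|\le1/\epsilon .
\]
\end{lem}

\begin{proof}
Since $\N_0\subseteq\N$, the map $\Lambda$ can be iterated. Put
\[
w=\sum_{l=0}^\infty(1-\epsilon)^l\Lambda^ly,\qquad b=\epsilon\Lambda w,\qquad
v=(-\epsilon|w|^2)\oplus\bigoplus_{j=1}^NH(r_{j,t}w).
\]
Then $\|w\|\le1/\epsilon$, $\|b\|\le1$ and $\|v\|\le1/\epsilon$. From $w=y+(1-\epsilon)\Lambda w$, we get $y-b=w-\Lambda w$. The entries of $r_{j,t}$ lie in $M_d$, so
\[
H\big(r_{j,t}(y-b)\big)=H(r_{j,t}w)-\Lambda H(r_{j,t}w).
\]
The first block of $g_t(b,y)$ equals
\[
-\epsilon\Big(2\re\big((\Lambda w)^*(w-\Lambda w)\big)+|w-\Lambda w|^2\Big)=-\epsilon|w|^2+\epsilon|\Lambda w|^2 .
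\]
By the Schwarz inequality, this is at most $-\epsilon|w|^2+\epsilon\Lambda(|w|^2)$, which is the first block of $v-\Lambda v$.
\end{proof}

\subsection{Construction of the forecaster}\label{sub:construction}
The element $b$ given by the two lemmas depends on the state, and in a concrete algebra it also depends on the unseen label. We remove the first dependence by a minimax theorem and the second by working with universal labels.

\begin{proof}[Proof of Theorem~\ref{thm:kme}]
(Universal labels) Let $\U$ be the universal unital $C^*$-algebra generated by a unital copy of $M_d$ and contractions $Y_1,\ldots,Y_T$. Let $\U_t$ be the $C^*$-subalgebra generated by $M_d$ and $Y_1,\ldots,Y_t$. Then $\U_t=M_d\otimes\C_t$ for separable $C^*$-algebras $\mathbb{C}=\C_0\subseteq\C_1\subseteq\cdots\subseteq\C_T$. Put $\gamma=\frac{3}{4\epsilon}\sqrt{T/\log D}$. For a self-adjoint $G\in M_D\otimes\C_t$, define
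\[
V_t(G)=\max_{\psi}\big(\psi(G)-\gamma I(\psi)\big),
\]
where $\psi$ ranges over the states of $M_D\otimes\C_t$. The function $V_t$ is $1$-Lipschitz, $V_0(0)=0$, and~\eqref{eq:range} implies
\begin{equation}\label{eq:potential}
G\le V_t(G)+2\gamma\log D .
\end{equation}

\smallskip\noindent
(One round) We claim that every self-adjoint $G\in M_D\otimes\C_{t-1}$ satisfies
\begin{equation}\label{eq:step}
\inf_{b\in\U_{t-1},\ \|b\|\le1}V_t\big(G+g_t(b,Y_t)\big)\le V_{t-1}(G)+\frac1{\gamma\epsilon^2}.
\end{equation}
Put $\Theta(b,\psi)=\psi(G+g_t(b,Y_t))-\gamma I(\psi)$. This real-valued function is convex in $b$. It is concave and upper semicontinuous in $\psi$ on the weak$^*$ compact convex state space. By the minimax theorem of \citet{fan53}, the left-hand side of~\eqref{eq:step} equals $\max_\psi\inf_b\Theta(b,\psi)$. We may therefore fix $\psi$ and bound $\inf_b\Theta(b,\psi)$.

Let $\pi$ be the GNS representation of the restriction of $\psi$ to $\C_t$. Put $\N=\pi(\C_t)''$ and $\N_0=\pi(\C_{t-1})''$. By the domination in~\eqref{eq:range}, $\psi$ comes from a normal state on $M_D\otimes\N$, which we also call $\psi$. By property 4 in Subsection~\ref{sub:entropy}, passing to $\N$ and $\N_0$ changes neither $I(\psi)$ nor the value of $I$ on the restriction of $\psi$ to $M_D\otimes\C_{t-1}$.

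Since $\N$ acts on a separable Hilbert space, it has a faithful normal state $\omega_0$. For $\kappa\in(0,1)$, put $\psi_\kappa=(1-\kappa)\psi+\kappa\,\tau\otimes\omega_0$. Convexity gives $I(\psi_\kappa)\le I(\psi)$. Hence $\Theta(b,\psi)\le\Theta(b,\psi_\kappa)+O(\kappa)$ uniformly in $b$. It is thus enough to treat the case where the restriction of $\psi$ to $\N$ is faithful.

Take $\delta$ and $\Lambda$ from Lemma~\ref{lem:recovery}, and apply Lemma~\ref{lem:iteration} to $y=(\id\otimes\pi)(Y_t)$. We obtain a contraction $b\in M_d\otimes\N_0$ with
\[
\psi(g_t(b,y))\le\psi(v-\Lambda v)\le2\sqrt\delta/\epsilon .
\]
By the Kaplansky density theorem, $b$ is a strong$^*$ limit of images of contractions in $\U_{t-1}$. The function $\psi(g_t(\cdot,y))$ is strong$^*$ continuous on bounded sets. Writing $\psi'$ for the restriction of $\psi$ to $M_D\otimes\C_{t-1}$, we conclude that
\[
\inf_b\Theta(b,\psi)\le\psi'(G)-\gamma I(\psi')+\frac{2\sqrt\delta}{\epsilon}-\gamma\delta\le V_{t-1}(G)+\frac1{\gamma\epsilon^2}.
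\]
This proves~\eqref{eq:step}.

\smallskip\noindent
(Induction) For each $t$, fix a countable list of polynomial expressions whose values form a dense subset of the unit ball of $\U_{t-1}$. Put $G_0=0$. Having defined $G_{t-1}$, let $b_t$ be the first expression in the list for which $G_t=G_{t-1}+g_t(b_t,Y_t)$ satisfies
\[
V_t(G_t)<V_{t-1}(G_{t-1})+\frac9{8\gamma\epsilon^2}.
\]
It exists by~\eqref{eq:step} and continuity. Once $b_1,\ldots,b_{t-1}$ are fixed, this is an open condition on the matrices $r_{j,s}$ with $s\le t$. By induction, $b_t$ is a Borel function of these matrices and depends on nothing else. By~\eqref{eq:potential},
\begin{equation}\label{eq:universal}
\sum_{t=1}^Tg_t(b_t,Y_t)=G_T\le\frac{9T}{8\gamma\epsilon^2}+2\gamma\log D=\Gamma .
\end{equation}

\smallskip\noindent
(Evaluation) Given $y_1,\ldots,y_T\in\A_1$, there is a unital $*$-homomorphism $\U\to\A$ that fixes $M_d$ and sends $Y_t$ to $y_t$. It sends $b_t$ to the contraction $\hat y_t=b_t(y_1,\ldots,y_{t-1})$. Applying it entrywise to~\eqref{eq:universal} gives~\eqref{eq:goal}.
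\end{proof}

\section{Minimax optimality of RKHM for general kernels}\label{sec:general}
We now drop the restriction on the values of the kernels. We analyze gradient descent in Subsection~\ref{sub:gd} and show in Subsection~\ref{sub:lower} that no algorithm improves on it in the worst case.

\subsection{Gradient descent in RKHMs}\label{sub:gd}
The classical analysis of \citet{cblw96} carries over to the order of $\A$.

\begin{prop}[Regret of gradient descent]\label{prop:gd}
Let $k_1,\ldots,k_N$ be arbitrary normalized $\A$-valued kernels, and let $N\le T$. Put $\phi(x)=(\phi_j(x))_j\in\bigoplus_j\M_j$ and $\eta=1/(2\sqrt{NT})$. The forecaster
\[
u_1=0,\qquad\hat y_t=\langle\phi(x_t),u_t\rangle,\qquad u_{t+1}=u_t+\eta\,\phi(x_t)z_t
\]
has regret at most $3\sqrt{NT}$ against $\G_N$.
\end{prop}

This is gradient descent in the RKHM of the kernel $\sum_jk_j$.

\begin{proof}
Let $f=\sum_jf_j$ and $\mathbf{f}=(f_j)_j$. Since $|\phi(x)|^2\le N$, inequality~\eqref{eq:expand} gives
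\begin{align*}
|u_{t+1}-\mathbf{f}|^2-|u_t-\mathbf{f}|^2&\le2\eta\re\big((\hat y_t-f(x_t))^*z_t\big)+\eta^2N|z_t|^2\\
&\le\eta|y_t-f(x_t)|^2-\eta(1-\eta N)|z_t|^2 .
\end{align*}
Summing over $t$ and using $|\mathbf{f}|^2\le(\sum_j\|f_j\|)^2$, we obtain
\[
(1-\eta N)\sum_t|z_t|^2\le\sum_t|y_t-f(x_t)|^2+\|f\|_1^2/\eta .
\]
Since $\eta N\le1/2$, the case $f=0$ yields $\sum_t|z_t|^2\le2T$. The regret is therefore at most $2\eta NT+1/\eta=3\sqrt{NT}$.
\end{proof}

\subsection{Lower bound}\label{sub:lower}
For scalar labels, the square loss regret against $N$ bounded functions is $O(\log N)$ \citep{cbl06}. The proof of the next theorem uses only $N+1$ bounded functions.

\begin{thm}[Lower bound for noncommuting kernels]\label{thm:lower}
Let $N,T\ge2$. For all sufficiently large $d$, there are normalized $M_d$-valued kernels $k_1,\ldots,k_N$ with the following property. For every $\A\supseteq M_d$, in particular for $\A=\BW$, every forecaster has regret at least
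\[
\frac1{128}\min\{T,\sqrt{NT}\}
\]
against $\G_N$. If $N\ge T$, it suffices that $d\ge(T+1)^{T+2}$.
\end{thm}

\begin{proof}
By setting superfluous kernels to zero, we may assume $N\le T$. Put $L=\lfloor\sqrt{NT}/2\rfloor$ and $B=\lceil T/L\rceil$. Then $L\ge\sqrt{NT}/4$ and $B\le2T/L$. Split the rounds into $B$ blocks of size at most $L$, and let $l(t)$ be the block containing $t$. The inputs are $x_t=t$.

\smallskip\noindent
(Kernels) Consider the Hilbert space with orthonormal basis
\[
\ket{i,\zeta},\qquad i\in\{0\}\cup(\{1,\ldots,B\}\times\{1,\ldots,N\}),\quad\zeta\in\mathbb{Z}_{N+1}^T .
\]
Its dimension is $d_0=(1+BN)(N+1)^T$. If $N=T$, then $B\le3$ and $d_0\le(T+1)^{T+2}$. Let $e_t$ be the $t$-th unit vector of $\mathbb{Z}_{N+1}^T$. Define
\[
f_j(t)=\frac12\sum_\zeta\ket{0,\zeta+je_t}\bra{(l(t),j),\zeta},\qquad k_j(s,t)=f_j(s)f_j(t)^* .
\]
The element $\sum_t\phi_j(t)c_t$ is the function $f_j(\cdot)c$ with $c=\sum_tf_j(t)^*c_t$, and its norm is $\|c\|$. We can take $c$ to be the projection onto the sum of the ranges of the $f_j(t)^*$. This shows $f_j\in\G_N$.

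For $d\ge d_0$, we place these matrices in a corner $pM_dp\cong M_{d_0}$ of $\A=M_d\otimes\C$. For a state $\omega$ on $\C$, the map $c\mapsto p(\id\otimes\omega)(c)p$ is ucp onto the corner and fixes it. By the Schwarz inequality, applying it to the predictions does not increase the regret when the labels and the competing functions lie in the corner. We may therefore assume $\A=M_{d_0}$. Let a forecaster have regret at most $R$ against $0,f_1,\ldots,f_N$.

\smallskip\noindent
(Labels) Draw $\theta\in\mathbb{Z}_{N+1}^T$ and $s\in\{\pm1\}^T$ uniformly and independently. Let $P_t$ be the projection onto the span of the basis vectors with $\zeta_t=\theta_t$. Let $Q$ be the projection onto the span of those with $i=0$. Put
\[
u_t=\sum_{j=1}^Nf_j(t)P_t,\qquad y_t=u_t+\frac{s_t}2Q .
\]
The operator $2u_t$ maps the basis vectors that it does not annihilate to distinct basis vectors, because the $t$-th coordinate $\theta_t+j$ of the image determines $j$. Hence it is a partial isometry, and $\|y_t\|\le1$. Its initial space involves only the block $l(t)$, so
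\begin{equation}\label{eq:u}
\sum_t|u_t|^2\le\frac L4(1-Q).
\end{equation}
The prediction $\hat y_t$ depends only on $\theta_1,s_1,\ldots,\theta_{t-1},s_{t-1}$. Define
\[
a_t=\frac1N\sum_{j=1}^N\E\re\bra{0,\theta+je_t}\hat y_t\ket{(l(t),j),\theta},\qquad\bar a=\frac1T\sum_{t=1}^Ta_t .
\]

\smallskip\noindent
(The case $\bar a\le1/4$) For $\xi=\ket{(l,j),\theta}$, we have $y_t\xi=f_j(t)\xi$ for all $t$. This vector equals $\frac12\ket{0,\theta+je_t}$ when $l(t)=l$. Evaluating~\eqref{eq:regret} for $f_j$ at $\xi$ gives
\[
R\ge\sum_{t:\,l(t)=l}\Big|\frac12-\bra{0,\theta+je_t}\hat y_t\ket{(l,j),\theta}\Big|^2 .
\]
We average over $j$, take the expectation, and sum over $l$. Jensen's inequality yields $BR\ge T(1/2-\bar a)^2\ge T/16$. Thus $R\ge L/32\ge\sqrt{NT}/128$.

\smallskip\noindent
(The case $\bar a>1/4$) Put
\[
\xi_0=\ket{0,\theta},\qquad w_t=\frac1{\sqrt N}\sum_{j=1}^N\ket{(l(t),j),\theta-je_t}.
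\]
The vectors $\xi_0,w_1,\ldots,w_T$ are orthonormal. The substitution $\theta\mapsto\theta+je_t$ preserves the distribution of $\theta$ and leaves $\hat y_t$ unchanged. Applying it to each summand gives
\begin{equation}\label{eq:amplify}
\E\re\langle\xi_0,\hat y_tw_t\rangle=\sqrt N\,a_t .
\end{equation}
Consider the unit vector $\xi=(\xi_0-T^{-1/2}\sum_ts_tw_t)/\sqrt2$. It satisfies $y_t\xi=u_t\xi+s_t\xi_0/(2\sqrt2)$. Evaluating~\eqref{eq:regret} for the zero function at $\xi$, we get
\begin{align*}
R&\ge\sum_t\big(\|\hat y_t\xi\|^2-2\re\langle y_t\xi,\hat y_t\xi\rangle\big)\\
&\ge-\sum_t\|u_t\xi\|^2-\frac1{\sqrt2}\sum_ts_t\re\langle\xi_0,\hat y_t\xi\rangle .
\end{align*}
By~\eqref{eq:u}, $\sum_t\|u_t\xi\|^2\le L/8$. The sign $s_t$ is independent of $\theta$, $\hat y_t$ and the other signs. Hence~\eqref{eq:amplify} gives
\[
\E\big[s_t\re\langle\xi_0,\hat y_t\xi\rangle\big]=-\sqrt{N/(2T)}\;a_t .
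\]
Taking the expectation, we obtain $R\ge\bar a\sqrt{NT}/2-L/8\ge\sqrt{NT}/16$.
\end{proof}

\begin{cor}[Number of rounds needed]\label{cor:threshold}
Let $N,T\ge2$. Let $R(T,N,d)$ be the optimal regret against $\G_N$, in the worst case over the algebras and kernels satisfying Assumption~\ref{assum}. Then
\[
R(T,N,d)\le\min\big\{3\sqrt{NT},\ 13\,T^{3/4}(\log D)^{1/4}\big\}.
\]
Moreover, $R(T,N,d)\ge T/128$ if $N\ge2^T$, or if $N\ge T$ and $d\ge(T+1)^{T+2}$.
\end{cor}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:gd}, together with the fact that predicting zero has regret at most $T$. If $N\ge2^T$, take $x_t=t$ and the kernels $f(s)f(t)$ for all sign patterns $f$. Fix a state $\omega$ and choose $y_t=\pm1$ with $|\omega(\hat y_t)-y_t|\ge1$. One pattern has no loss, so the regret is at least $T$. The remaining case is Theorem~\ref{thm:lower}.
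\end{proof}

Thus the number of rounds needed for a small fixed average regret is $\min\{N,\log(Nd)\}$, up to a constant and a factor $\log\log d$. The size of the output algebra plays no role.

\section{Applications}\label{sec:app}
We derive risk bounds for independent samples in Subsection~\ref{sub:stat} and characterize learnability in Subsection~\ref{sub:learnable}.

\subsection{Kernel selection from independent samples}\label{sub:stat}
Let $(x,y)$ be a random element of $\X\times\A_1$ with $y$ Bochner measurable. The $\A$-valued risk of $f$ is $\risk(f)=\E|f(x)-y|^2$.

\begin{cor}[Oracle inequality in the order of $\A$]\label{cor:stat}
Suppose Assumption~\ref{assum} holds with $T=n$ and the kernels are measurable. From $n$ independent copies of $(x,y)$, one can construct $\hat f:\X\to\A_1$ such that, for every distribution and every $f\in\M_1+\cdots+\M_N$,
\[
\E\,\risk(\hat f)\le_{\A}\risk(f)+(7+6\|f\|_1)\Big(\frac{\log D}{n}\Big)^{1/4}1_{\A}.
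\]
\end{cor}

\begin{proof}
Let $h_t(x)$ be the prediction of the forecaster in~\eqref{eq:main} when it has seen the first $t-1$ samples and receives the input $x$. It is Bochner measurable by the last assertion of Theorem~\ref{thm:kme}. Independence gives $\E\,\risk(h_t)=\E|\hat y_t-y_t|^2$. Put $\hat f=n^{-1}\sum_th_t$. Since $c\mapsto|c|^2$ is convex in the order of $\A$, we have $\risk(\hat f)\le n^{-1}\sum_t\risk(h_t)$. It remains to take the expectation in~\eqref{eq:main}.
\end{proof}

\begin{exam}[Interaction effects with operator-valued outputs]
Let $\X=\mathbb{R}^p$ and $\A=\mathcal{B}(L^2([0,1]))$. For each set of $q$ coordinates, take a normalized scalar kernel depending only on those coordinates. Then $N\le p^q$, and $\G_N$ consists of additive models with interactions of order $q$. Excess risk $\eta1_{\A}$ against all of them is reached with $O(\eta^{-4}(q\log p+\log(2/\eta)))$ samples. The relevant interactions may differ from one vector of $L^2([0,1])$ to another.
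\end{exam}

The exponential gap between the two kinds of kernels persists for independent samples. The proof is in Appendix~\ref{ap:app}.

\begin{prop}[Statistical lower bound]\label{prop:statlower}
Let $N\ge18n$. There are a matrix algebra $\A$, a finite set $\X$, and functions $h_1,\ldots,h_N:\X\to\A_1$ with the following property. If an estimator based on $n$ samples satisfies $\E\,\risk(\hat f)\le_{\A}\risk(h)+\eta1_{\A}$ for all distributions and all $h\in\{0,h_1,\ldots,h_N\}$, then $\eta\ge1/8$.
\end{prop}

\subsection{Characterization of learnability}\label{sub:learnable}
Because the dependence on $N$ is logarithmic, Theorem~\ref{thm:kme} applies beyond kernel classes. For a nonempty class $\F$ of functions $\X\to[-1,1]$, put
\[
\F_{\A}=\Big\{\sum_{i=1}^mf_ic_i\ \Big|\ m\in\mathbb{N},\ f_i\in\F,\ c_i\in\A,\ \sum_{i=1}^m\|c_i\|\le1\Big\}.
\]
These are the integrals over $\F$ with respect to finitely supported $\A$-valued measures of total variation at most one. In the scalar case, online learnability is governed by the following quantity \citep{rakhlin10}.

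\begin{defin}[Sequential fat-shattering dimension]
Consider a complete binary tree whose internal nodes are labeled by pairs $(x,s)\in\X\times[-1,1]$. It is \emph{$\alpha$-shattered} by $\F$ if, for every path from the root to a leaf, some $f\in\F$ satisfies $f(x)\ge s+\alpha/2$ at each right turn and $f(x)\le s-\alpha/2$ at each left turn. We denote by $\fat_\alpha(\F)$ the supremum of the depths of such trees.
\end{defin}

\begin{thm}[Learnability does not depend on the algebra]\label{thm:learnable}
The following conditions are equivalent.
\begin{enumerate}
\item $\fat_\alpha(\F)<\infty$ for every $\alpha>0$.
\item $\F_{\A}$ is learnable for every $C^*$-algebra $\A$.
\item $\F_{\A}$ is learnable for some $C^*$-algebra $\A$.
\end{enumerate}
Under these conditions, for each $T$ and each $\alpha=2/m$ with an integer $m\ge2$, one polynomial forecaster has regret at most
\begin{equation}\label{eq:fat}
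4\alpha T+13\,T^{3/4}\big((\fat_\alpha(\F)+1)\log(1+mT)\big)^{1/4}
\end{equation}
against $\F_{\A}$ for all $\A$.
\end{thm}

We use the following lemma of \citet{rakhlin10}, which extends a construction of \citet{bendavid09}. A proof with our constants is included in Appendix~\ref{ap:app}.

\begin{lem}[Finite family of experts]\label{lem:experts}
Let $\alpha=2/m$ and $\fat_\alpha(\F)<\infty$. There are $N\le(1+mT)^{\fat_\alpha(\F)}$ functions $h_j:\bigcup_{t\le T}\X^t\to[-1,1]$ with the following property. For every $f\in\F$ and all $x_1,\ldots,x_T$, some $j$ satisfies $|f(x_t)-h_j(x_1,\ldots,x_t)|\le\alpha$ for all $t$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:learnable}]
($1\Rightarrow2$) Regard $\mathbf{x}_t=(x_1,\ldots,x_t)$ as the input in round $t$. Apply Theorem~\ref{thm:kme} with $d=1$ to the kernels $k_j(\mathbf{x},\mathbf{x}')=h_j(\mathbf{x})h_j(\mathbf{x}')$. Inequality~\eqref{eq:kme} reads $\|\sum_th_j(\mathbf{x}_t)z_t\|\le\Gamma$. Since $\|z_t\|\le2$, Lemma~\ref{lem:experts} gives
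\[
\Big\|\sum_tf(x_t)^*z_t\Big\|\le\Gamma+2\alpha T
\]
for $f\in\F$, and hence for $f\in\F_{\A}$. By~\eqref{eq:expand} and~\eqref{eq:self}, the regret is at most $4\epsilon T+3\Gamma+4\alpha T$. It is also at most $4T$. Choosing $\epsilon$ as in~\eqref{eq:main} and using
\[
D\le N(T+2)\le(1+mT)^{\fat_\alpha(\F)+1},
\]
we obtain~\eqref{eq:fat}. Letting $\alpha$ tend to zero slowly with $T$ proves learnability.

($2\Rightarrow3$) is immediate.

($3\Rightarrow1$) Suppose $\fat_\alpha(\F)=\infty$. Fix a state $\omega$ on $\A$ and an $\alpha$-shattered tree of depth $T$. At a node $(x,s)$, present $x_t=x$. If $\re\omega(\hat y_t)\le s$, put $y_t=1$ and turn right. Otherwise, put $y_t=-1$ and turn left. Then
\[
\omega(|\hat y_t-y_t|^2)\ge|\omega(\hat y_t)-y_t|^2\ge|s-y_t|^2 .
\]
The function $f\in\F$ attached to the resulting path satisfies $|f(x_t)-y_t|\le|s-y_t|-\alpha/2$ in every round. The regret is therefore at least $\alpha^2T/4$ for every $T$.
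\end{proof}

\begin{exam}[Networks with $\A$-valued output weights]
Let $\X$ be the unit ball of $\mathbb{R}^p$, let $\rho:\mathbb{R}\to[-1,1]$ be $1$-Lipschitz, and let $\F=\{\rho(w^\top\cdot)\mid\|w\|\le1\}$. The leaves of an $\alpha$-shattered tree give $\alpha$-separated weights, so $\fat_\alpha(\F)\le p\log_2(1+2/\alpha)$. A network $\int\rho(w^\top x)\,d\mu(w)$, where $\mu$ is an $\A$-valued measure on the unit ball with total variation at most one, is a uniform limit of elements of $\F_{\A}$. Taking $m=2T$ in~\eqref{eq:fat} gives regret $O(T^{3/4}(p\log(2T))^{1/4})$ against all these networks, for every $\A$.
\end{exam}

\section{Connection with existing methods}\label{sec:existing}
We compare our results with the known bounds for RKHMs, and then identify the earlier ideas used in the proofs.

\subsection{Connection with generalization bounds for RKHMs}
For $\A=M_m$, \citet{hashimoto23a} bound the trace of the generalization gap over a ball of one RKHM by $O(m/\sqrt n)$. \citet{hashimoto23b} bound the norm of the risk using the term $n^{-1}(\sum_i\tr k(x_i,x_i))^{1/2}$, which is $\sqrt{m/n}$ when $k(x,x)=1_{\A}$. These are high-probability bounds that hold uniformly over the class. Corollary~\ref{cor:stat} instead concerns the expected risk of one estimator. It compares the risks as elements of $\A$, covers infinite dimensional algebras, and allows exponentially many kernels. For scalar outputs, a logarithmic dependence on the number of kernels, with the better rate $n^{-1/2}$, was shown by \citet{cortes10}.

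\subsection{Connection with online learning and quantum information}
Deriving square loss regret from two correlation bounds such as~\eqref{eq:kme} and~\eqref{eq:self} is the method of defensive forecasting \citep{vovk06}. Problem~\eqref{eq:goal} is an operator version of approachability \citep{blackwell56}, and the minimax analysis of a potential one round at a time follows \citet{rakhlin12}.

Matrix multiplicative weights \citep{tsuda05} and its applications to learning quantum states and channels \citep{aaronson18,bansal24} regularize with the von Neumann entropy. Its range on $M_D\otimes M_m$ is $\log(Dm)$, so it gives no bound for infinite dimensional outputs. In finite dimensions, our functional $I$ is $\log D$ minus a conditional entropy, and its range does not depend on $m$. It is not strongly convex, and the recovery theorem takes the place of strong convexity. Repeated application of a recovery map was used by \citet{li18} to construct extensions of quantum states. To our knowledge, its use for prediction and the discounted identity in Lemma~\ref{lem:iteration} are new.

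\section{Conclusions and future works}\label{sec:concl}
We studied supervised learning with losses compared in the order of a $C^*$-algebra. For scalar or matrix-valued kernels, one forecaster competes with exponentially many RKHMs at a rate independent of the output algebra. This transfers classical online learnability to all $C^*$-algebras. For general operator-valued kernels, the number of samples must grow linearly with the number of kernels, and gradient descent in an RKHM has optimal worst-case regret.

Two questions remain open. The first is the optimal exponent of $T$ in Theorem~\ref{thm:main}, which lies between $1/2$ and $3/4$. The second is whether the forecaster can be replaced by an efficient algorithm with a comparable guarantee.

\appendix
\section{Proof of the proposition in Section~\ref{sec:problem}}\label{ap:loss}
\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Fix $s\in(0,1]$. Let $y$ be uniform on the three matrices
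\[
-\operatorname{diag}(s,s),\qquad\operatorname{diag}(s,0),\qquad\operatorname{diag}(0,s),
\]
and put $\risk_\ell(c)=\E\,\ell(|c-y|)$ for $c\in M_2$. The function $c\mapsto\tr\ell(|c|)=\frac12\tr\ell(H(c))$ is strictly convex \citep[Theorem 2.10]{carlen10}. Since $\ell'$ is odd, its gradient at a self-adjoint $c$ is $\ell'(c)$. We have $\E\,\ell'(-y)=0$, so $0$ is the unique minimizer of $\tr\risk_\ell$.

Give a forecaster with regret $o(T)$ independent copies of $y$, and let $c_T$ be its prediction in a uniformly random round. Then
\[
\E\,\risk_\ell(c_T)\le\risk_\ell(c)+o(1)\qquad(c\in\A_1).
\]
Taking $c=0$ and the trace shows that $c_T\to0$ in probability. The function $\risk_\ell$ is positive and continuous, so Fatou's lemma in each state gives $\risk_\ell(0)\le\risk_\ell(c)$ for all $c\in\A_1$. The derivative of $\risk_\ell$ at $0$ in the direction $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ must therefore vanish.

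On self-adjoint matrices, $\ell(|c|)=\ell(c)$. By the divided difference formula \citep[Theorem V.3.3]{bhatia97}, the off-diagonal entry of this derivative is
\[
\frac13\Big(\ell'(s)-\frac{2\ell(s)}s\Big).
\]
Hence $s\ell'(s)=2\ell(s)$ on $(0,1]$, which proves the claim.
\end{proof}

\section{Proofs of the proposition and lemma in Section~\ref{sec:app}}\label{ap:app}
\begin{proof}[Proof of Proposition~\ref{prop:statlower}]
Use the operators in the proof of Theorem~\ref{thm:lower} with $T=2n$ and a single block. Their definition does not require $N\le T$. Put $h_j=2f_j$. For each $\theta$, let $x$ be uniform on $\{1,\ldots,T\}$ and let $y=2u_x$. We draw $\theta$ uniformly.

Let $U_t$ be the event that the input $t$ does not occur in the sample. It is independent of $\theta$ and has probability at least $1/2$. On this event, $\hat f$ does not depend on $\theta_t$. Put
\[
a_t=\frac1N\sum_{j=1}^N\E\big[\re\bra{0,\theta+je_t}\hat f(t)\ket{(1,j),\theta}\ \big|\ U_t\big].
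\]
The risk of $h_j$ vanishes at the vector $\ket{(1,j),\theta}$. Evaluating the assumed inequality there and averaging over $j$ and $\theta$, we get
\[
\eta\ge\frac1{2T}\sum_t(1-a_t)^2 .
\]
Suppose $\eta<1/8$. Then $a_t>1/2$ for some $t$. As in~\eqref{eq:amplify},
\[
\E\big[\re\langle\xi_0,\hat f(t)w_t\rangle\ \big|\ U_t\big]=\sqrt N\,a_t .
\]
Moreover, $u_tw_t=0$ because $P_tw_t=0$. Evaluating the assumed inequality for $h=0$ at $w_t$ and averaging over $\theta$ gives
\[
1+\eta\ge\frac1T\,\E\|\hat f(t)w_t\|^2\ge\frac{Na_t^2}{2T}>\frac N{16n}\ge\frac98,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
Partition $[-1,1]$ into consecutive intervals $J_1,\ldots,J_m$ of length $\alpha$, and put $\fat_\alpha(\emptyset)=-1$. For a nonempty $\mathcal{V}\subseteq\F$ and $x\in\X$, let $\mathcal{V}_i=\{f\in\mathcal{V}\mid f(x)\in J_i\}$.

Suppose $\fat_\alpha(\mathcal{V}_i)=\fat_\alpha(\mathcal{V}_{i'})=\fat_\alpha(\mathcal{V})$ with $i'\ge i+2$. Joining their shattered trees at a root labeled by $x$ and the midpoint of $J_{i+1}$ gives a deeper tree shattered by $\mathcal{V}$, which is impossible. Hence at most two indices, necessarily adjacent, retain the dimension of $\mathcal{V}$. Choose $p(\mathcal{V},x)\in[-1,1]$ within $\alpha$ of all points of the corresponding intervals, and put $p(\emptyset,x)=0$.

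An expert is specified by a list of at most $\fat_\alpha(\F)$ pairs $(t,i)$ with distinct $t$. There are at most $(1+mT)^{\fat_\alpha(\F)}$ such lists. The expert starts with $\mathcal{V}=\F$. In a listed round $(t,i)$, it outputs the midpoint of $J_i$ and replaces $\mathcal{V}$ by $\mathcal{V}_i$. In any other round, it outputs $p(\mathcal{V},x_t)$.

Given $f$ and the inputs, build a list round by round. Include $(t,i)$ whenever $|f(x_t)-p(\mathcal{V},x_t)|>\alpha$, where $J_i$ contains $f(x_t)$. Then $f$ always remains in $\mathcal{V}$, and each inclusion lowers $\fat_\alpha(\mathcal{V})$. The list thus has at most $\fat_\alpha(\F)$ entries, and its expert is within $\alpha$ of $f$ in every round.
\end{proof}

\end{document}
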